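\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bsth}{\boldsymbol{\theta}}
\newcommand{\bsxi}{\boldsymbol{\xi}}
\newcommand{\bschi}{\boldsymbol{\chi}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Convergence of Fluid Antenna-Aided Federated Learning: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over wireless links can use over-the-air computation to save bandwidth and fluid antennas to avoid deep fades. Park and Seo combined the two in the FAir-FL algorithm and stated a convergence theorem for non-convex losses, consisting of an explicit inequality and an $\calO(T^{-1/2})$ rate. This paper gives a short proof in which every error is controlled by one random variable, the largest distance that a local model travels within a round. We obtain the inequality, with its learning-rate range and constants, under the premise on transmission probabilities used in the original proof. The algorithm's hybrid port selection does not satisfy that premise, and a scalar example shows that the inequality can then be false. Our argument covers the hybrid rule as well. It yields a corrected inequality, and the $\calO(T^{-1/2})$ rate with no added hypothesis.
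\end{abstract}

\section{Introduction}

In federated learning (FL), devices train a shared model by sending local model updates (LMUs) to a server \cite{McMahan}. Over-the-air computation (AirComp) lets them transmit at the same time, so that the channel itself forms the sum. Each device must then invert its channel, and it drops the coordinates whose subcarriers are too weak to invert \cite{Zhu,Amiri}.

A fluid antenna system (FAS) lets a device choose among several antenna ports \cite{FAS}. In FAir-FL, proposed by Park and Seo \cite{PS}, a hybrid rule chooses the port either to keep many subcarriers or to make inversion cheap. Their main result \cite[Theorem~2]{PS} bounds the average squared gradient norm of the global model. Its proof combines two gradient lemmas, an intermediate convergence theorem, and an estimate of a distribution function over correlated ports.

This paper replaces that chain by one estimate. Let $R$ be the largest distance between a local iterate and the global model during a round. The gradient drift, the received update, the receiver noise level and the effect of switching rules are each bounded by a multiple of $R$. The triangle inequality bounds $R$ itself, and one descent step finishes the proof.

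The statement in \cite{PS} needs one qualification. Its proof takes every coordinate to be transmitted with probability $e^{-\tau}$ regardless of the LMUs, where $\tau$ is the channel threshold. The hybrid rule, however, looks at the LMUs. We show that the printed inequality is false in general for this rule, so it cannot be proved unconditionally. We prove it under a condition that includes the premise of \cite{PS}, and we prove the rate for the hybrid rule without that condition.

\subsection{Related Works}

\textbf{Convergence of Federated Learning} \quad
Summing a smoothness inequality over the iterations is the standard approach to non-convex stochastic gradient descent (SGD) \cite{GL}, also with biased gradients \cite{AS}, and we follow it. With local steps, it is usually combined with a lemma on the mean-square drift summed over devices and steps \cite{SCAFFOLD,WHJP}. Those finer analyses give a speedup in the number of devices, which neither \cite{PS} nor this paper claims. We bound the drift on each sample path, as \cite{Xiang} does for exact gradients. The step that absorbs $R$ into its own bound is the classical one from Picard iteration, and a mean-square version appears in \cite[Lemma~3]{PS}. Our counterexample adapts the skewed-noise examples that exhibit the bias of gradient clipping \cite{CWH,KHS}.

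\textbf{Over-the-Air Aggregation and Fluid Antennas} \quad
Scaling the signal to the size of the update, so that the effective noise shrinks with it, is used in \cite{Sery}. A recent compact non-convex analysis of AirComp \cite{REED} exploits the same effect, but assumes bounded stochastic gradients and unbiased aggregation. Neither is available here. For fluid antennas, \cite{Ahmadzadeh} studies a port rule that depends only on the channel, under the Polyak--{\L}ojasiewicz condition. The closest work remains \cite{PS}, and we know of no other proof of its theorem.

\subsection{Contribution and Organization}

This paper establishes the following.
\begin{itemize}
\item A convergence bound follows from one pathwise estimate and one descent step. The proof needs no recursion over local steps, no fading distribution, and no result of \cite{PS}.
\item Under the premise used in \cite{PS}, this bound implies both convergence theorems of that paper with their stated constants.
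\item A symmetry argument applies the bound to the actual hybrid rule and gives the $\calO(T^{-1/2})$ rate for all fixed system parameters.
\item A one-device example shows that the printed inequality needs an additional condition.
\end{itemize}

Section II recalls the model, Section III states the convergence results, Section IV gives the counterexample, and Section V concludes. The proofs are in the appendices, with the main argument in Appendix A.

\emph{Notations:} We write $[a]=\{1,\dots,a\}$, $\norm{\cdot}$ for the Euclidean norm and $\odot$ for the entrywise product, and we set $1/\infty=0$.

\section{Preliminaries}

\subsection{Theoretical Background}

\subsubsection{Smooth Losses}
If $\nabla L$ is $\kappa$-Lipschitz, integrating it along a segment gives
\begin{align}
L(\bsth+\Delta)\le L(\bsth)+\nabla L(\bsth)^{\mathsf T}\Delta+\frac{\kappa}{2}\norm{\Delta}^2. \label{eq:smooth}
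\end{align}

\subsubsection{Fluid Antenna Channels}
The gains at the $U$ ports of an antenna of normalized width $W$ are
\begin{align}
h_u=\sqrt{1-\mu_u^2}\,v_u+\mu_u v_1,\qquad u\in[U], \label{eq:fas}
\end{align}
where the $v_u$ are independent $\mathcal{CN}(0,1)$ variables, $\mu_1=1$, and $\mu_u=J_0(2\pi W(u-1)/(U-1))$ for $u\ge2$, with $J_0$ the Bessel function of order zero. Each $h_u$ is $\mathcal{CN}(0,1)$, so $\Pr[|h_u|\ge x]=e^{-x^2}$ for $x\ge0$.

\subsection{System Model}

There are $M$ devices. Device $m$ has a loss $L_m:\bbR^d\to\bbR$, the average of a sample loss $\ell(\mathbf{s};\cdot)$ over its dataset. The global loss is $L=\sum_m\rho_mL_m$, where $\rho_m\ge0$ and $\sum_m\rho_m=1$, and it is minimized at $\bsth^*$. Training starts at $\bsth^1$ and lasts $T$ rounds.

Each round uses $N$ OFDM symbols of $F$ subcarriers, with one subcarrier for each of the $d\le NF$ coordinates. The power budget is $P$ per symbol, and the receiver noise is $\mathcal{CN}(0,N_0)$ per subcarrier. Every round, symbol, device and subcarrier has its own independent copy of \eqref{eq:fas}. Mini-batches, channels and noise are drawn independently.

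\section{Convergence of FAir-FL}

\subsection{Operational Structure}

We describe round $t$ of the algorithm of \cite{PS}, suppressing $t$ where possible. Device $m$ starts from $\bsth_m^0=\bsth^t$ and takes $E$ steps
\begin{align}
\bsth_m^{k}=\bsth_m^{k-1}-\lambda\bfg_m^k,\qquad k\in[E],
\end{align}
where $\bfg_m^k$ is the average of $\nabla\ell(\mathbf{s};\bsth_m^{k-1})$ over a fresh mini-batch. Its LMU is $\Delta_m=\bsth_m^E-\bsth^t$. Let $\beta$ be the largest absolute value of an entry of $\Delta_1,\dots,\Delta_M$.

Call a gain \emph{usable} if its modulus is at least $\tau>0$. Within one symbol, let $\nu_{m,u}$ be the number of usable gains of device $m$ at port $u$, and let $S_{m,u}$ be the sum of $|h|^{-2}$ over these gains. Once ports $u_m$ are chosen, each device inverts its usable gains and is silent on the other subcarriers. The common amplitude scaling $\bar\gamma$ is given by
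\begin{align}
\bar\gamma^{-2}=\frac{\beta^2}{P}\max_m S_{m,u_m}\le\frac{F\beta^2}{P\tau^2}. \label{eq:gamma}
\end{align}
The inequality holds for any ports, because $S_{m,u}$ has at most $F$ terms, each at most $\tau^{-2}$.

The server divides each received symbol by its $\bar\gamma$ and sets
\begin{align}
\bsth^{t+1}=\bsth^t+\hat\Delta,\qquad \hat\Delta=\sum_{m}\rho_m\,\bschi_m\odot\Delta_m+\tilde\bfw. \label{eq:update}
\end{align}
The \emph{mask} $\bschi_m\in\{0,1\}^d$ marks the coordinates that device $m$ transmitted. The vector $\tilde\bfw$ is the rescaled noise, of which we keep the real part since the model is real. Given the mini-batches and channels, it has mean zero, and by \eqref{eq:gamma} its mean squared norm is at most
\begin{align}
N_0F\sum_{n=1}^N(\bar\gamma^{n})^{-2}\le K\beta^2,\qquad K=\frac{N_0F^2N}{P\tau^2}, \label{eq:noise}
\end{align}
where $\bar\gamma^n$ is the scaling of symbol $n$.

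\subsection{Convergence Analysis}

We use the four assumptions of \cite{PS} throughout. They hold for all $m$ and $\bsth$, with $\mathbf{s}$ a sample drawn by device $m$.

\noindent\textbf{(A1)} $\nabla L_m$ is $\kappa$-Lipschitz.

\noindent\textbf{(A2)} $\bbE\norm{\nabla\ell(\mathbf{s};\bsth)-\nabla L_m(\bsth)}^2\le\sigma^2$.

\noindent\textbf{(A3)} $\bbE[\nabla\ell(\mathbf{s};\bsth)]=\nabla L_m(\bsth)$.

\noindent\textbf{(A4)} $\sum_m\norm{\nabla L_m(\bsth)-\nabla L(\bsth)}^2\le M\delta^2$.

The port rule enters only through the mean of the masks. For $p\in(0,1]$ and $b\in(0,\infty]$, call the masks \emph{$(p,b)$-regular} if there is a function $q:[0,\infty)\to[p,1]$, constant on $[0,b)$, such that every entry of every mask has conditional mean $q(\beta)$ given the earlier rounds and the current mini-batches. Write
\begin{align*}
\Psi_T=\bbE\bigg[\frac1T\sum_{t=1}^T\norm{\nabla L(\bsth^t)}^2\bigg],\qquad D=L(\bsth^1)-L(\bsth^*).
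\end{align*}

\begin{theorem}\label{thm:general}
Let the masks be $(p,b)$-regular and put $c=(2+K)\kappa+\sigma/b$. If $0<\lambda\le p/(8cE)$, then
\begin{align}
\Psi_T\le\frac{2D}{p\lambda ET}+\frac{8c\lambda ME(\sigma^2+\delta^2)}{p}. \label{eq:general}
\end{align}
\end{theorem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

In \cite[Appendix~B]{PS}, each mask entry is replaced by $e^{-\tau}$ inside an expectation that also contains the stochastic gradients, by appeal to a uniformly random port. The premise of that proof is therefore
\begin{align}
\text{the masks are $(e^{-\tau},\infty)$-regular, with } q\equiv e^{-\tau}. \label{eq:premise}
\end{align}
(With the threshold placed on $|h|$, a uniformly random port actually gives $q\equiv e^{-\tau^2}$. Theorem~\ref{thm:general} covers either value.)

\subsection{Antenna Port Selection}

The \emph{accuracy rule} chooses $u_m$ to maximize $\nu_{m,u}$, and the \emph{robustness rule} chooses it to minimize $S_{m,u}$. Ties are broken by port index or uniformly at random. Let $\bar\gamma_2$ be the scaling that the accuracy rule would produce. Given $\psi>0$, the \emph{hybrid rule} of \cite{PS} uses the robustness rule in the symbols where $N_0/(2\bar\gamma_2)>\psi$, and the accuracy rule in the others.

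\begin{lemma}\label{lem:hybrid}
Under the hybrid rule, the masks are $(p,b)$-regular with
\begin{align}
p=\frac1F\,\bbE\Big[\min_u\nu_{1,u}\Big]>0,\qquad b=\frac{2\psi\tau}{N_0}\sqrt{\frac PF}. \label{eq:pb}
\end{align}
\end{lemma}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

Thus \eqref{eq:general} with \eqref{eq:pb} is an explicit bound for FAir-FL itself. Both assertions of \cite[Theorem~2]{PS} now follow from Theorem~\ref{thm:general}. That paper uses a particular constant $\omega\in[1,2]$, and we allow any $\omega\ge1$.

\begin{theorem}\label{thm:main}
(i) Suppose that \eqref{eq:premise} holds or, more generally, that the masks are $(p,b)$-regular with $p\ge\frac34e^{-\tau}$ and $\kappa b\ge2\sigma$. If
\begin{align}
0<\lambda<\min\bigg\{\frac{P\tau^2e^{-\tau}}{64\kappa N_0MEF^2N\omega},\ \frac{e^{-\tau}}{32\kappa ME}\bigg\}, \label{eq:step}
\end{align}
then
\begin{align}
\Psi_T\le\frac{16D}{\lambda e^{-\tau}ET}+(\tilde c_1+\tilde c_2)\tilde c_3, \label{eq:printed}
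\end{align}
where $\tilde c_1=64\lambda\kappa ME\sigma^2$, $\tilde c_2=64\lambda\kappa M^2E\delta^2$ and $\tilde c_3=\lambda\kappa E+e^\tau+K\omega e^\tau$.

(ii) Under the hybrid rule with any fixed system parameters, $\lambda=T^{-1/2}$ gives $\Psi_T=\calO(T^{-1/2})$.
\end{theorem}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\section{A Counterexample}

The hybrid rule transmits large LMUs less often than small ones. When the gradient noise is skewed, this pushes the model away from the minimizer.

Take $M=d=N=F=E=1$ and mini-batches of size one. Let the dataset be $\{-2,-1,3\}$ and let $\ell(s;\theta)=(\theta-s)^2/2$. Then $\nabla L(\theta)=\theta$, and (A1)--(A4) hold with $\kappa=1$, $\sigma^2=14/3$ and $\delta=0$. Start at $\theta^1=\theta^*=0$. Let $U=2$, and choose $W$ with $J_0(2\pi W)=0$, so that the two ports are independent. Set $\tau=P=1$ and $N_0=2$. Since $\tau=1$, the difference between $e^{-\tau}$ and $e^{-\tau^2}$ plays no role.

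\begin{proposition}\label{prop:counter}
In this system, the hybrid rule with $\psi=\lambda>0$ gives $\limsup_{T\to\infty}\Psi_T\ge1/36$.
\end{proposition}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

Here $D=0$ and $K=2$. For $\psi=\lambda=10^{-6}$ and $\omega\in[1,2]$, condition \eqref{eq:step} holds, and the right side of \eqref{eq:printed} is below $0.005$ for every $T$. Hence \eqref{eq:printed} fails. Since $\lambda$ may be arbitrarily small, larger numerical constants would not repair it. The constants must depend on $\psi$, as they do in Theorem~\ref{thm:general} through $\sigma/b$.

\section{Conclusion}

A bound on the largest local displacement in a round is enough to prove the convergence of FAir-FL. It recovers the inequality of Park and Seo under the premise of their proof, and it gives their rate for the hybrid rule itself. For that rule, the explicit inequality must account for the dependence of the port on the LMUs, which \eqref{eq:general} does.

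\appendices

\section{Proof of Theorem \ref{thm:general}}

Condition on the rounds before $t$, so that $\bsth=\bsth^t$ is fixed. Put
\begin{align*}
\eta=\lambda E,\quad G=\norm{\nabla L(\bsth)},\quad V=\sqrt{M(\sigma^2+\delta^2)},\quad R=\max_{m,k}\norm{\bsth_m^k-\bsth},\quad \bar R=\sqrt{\bbE R^2}.
\end{align*}
Note that $\beta\le\max_m\norm{\Delta_m}\le R$. Let $\bsxi_m^k=\bfg_m^k-\nabla L_m(\bsth_m^{k-1})$. By (A1),
\begin{align}
\bfg_m^k=\nabla L_m(\bsth)+\bsxi_m^k+\bfr_m^k,\qquad \norm{\bfr_m^k}\le\kappa R. \label{eq:split}
\end{align}
By (A2), (A3) and convexity of $\norm{\cdot}^2$, each $\bsxi_m^k$, and any fixed convex combination of them, has mean zero and mean squared norm at most $\sigma^2$.

\emph{Step 1: the displacement.} Let $\bfz_m^k=\nabla L_m(\bsth)-\nabla L(\bsth)+\bsxi_m^k$. By (A4), $\bbE\max_m\norm{\bfz_m^k}^2\le\sum_m\bbE\norm{\bfz_m^k}^2\le V^2$. Adding the lengths of the local steps and using \eqref{eq:split}, we get
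\begin{align*}
R\le\eta G+\lambda\sum_{k=1}^E\max_m\norm{\bfz_m^k}+\eta\kappa R.
\end{align*}
Since $\eta\kappa\le1/2$, the last term can be absorbed on the left. The triangle inequality in $L^2$ then gives
\begin{align}
\bar R\le2\eta(G+V). \label{eq:R}
\end{align}

\emph{Step 2: the update.} Let $\bsxi$ and $\bfr$ be the averages of the $\bsxi_m^k$ and the $\bfr_m^k$ with weights $\rho_m/E$. By \eqref{eq:update}, regularity and \eqref{eq:split},
\begin{align*}
\bbE\hat\Delta=\bbE\Big[q(\beta)\sum_m\rho_m\Delta_m\Big]=-\eta\,\bbE\big[q(\beta)(\nabla L(\bsth)+\bsxi+\bfr)\big].
\end{align*}
We have $\bbE\bsxi=\mathbf 0$ and $|q(\beta)-q(0)|\le\beta/b\le R/b$. The Cauchy--Schwarz inequality therefore gives $\norm{\bbE[q(\beta)\bsxi]}=\norm{\bbE[(q(\beta)-q(0))\bsxi]}\le\sigma\bar R/b$. Since $p\le q\le1$ and $\norm{\bfr}\le\kappa R$,
\begin{align}
\nabla L(\bsth)^{\mathsf T}\bbE\hat\Delta\le-p\eta G^2+\eta G(\kappa+\sigma/b)\bar R. \label{eq:first}
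\end{align}
The sum over $m$ in \eqref{eq:update} has norm at most $R$, and the noise is conditionally centered. So \eqref{eq:noise} gives
\begin{align}
\bbE\norm{\hat\Delta}^2\le(1+K)\bar R^2. \label{eq:second}
\end{align}

\emph{Step 3: descent.} Inserting \eqref{eq:R}--\eqref{eq:second} into \eqref{eq:smooth}, we obtain
\begin{align*}
\bbE L(\bsth^{t+1})-L(\bsth)
\overset{\text{(a)}}{\le}-p\eta G^2+2c\eta^2(G+V)^2
\overset{\text{(b)}}{\le}-\frac{p\eta}{2}G^2+4c\eta^2V^2,
\end{align*}
where (a) uses $G\le G+V$, and (b) uses $(G+V)^2\le2G^2+2V^2$ and $8c\eta\le p$. Take full expectations and sum over $t\in[T]$. Since $L\ge L(\bsth^*)$, this yields $\frac12p\eta T\Psi_T\le D+4c\eta^2V^2T$, which is \eqref{eq:general}. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:hybrid}}

Conditioning on the earlier rounds and the current mini-batches fixes $\beta$ and leaves the law of the channels unchanged. The rule depends only on $\beta$ and the channels. Permuting the devices, the symbols, or the subcarrier indices preserves the channel law and permutes the transmission indicators in the same way. Hence all mask entries have a common mean $q(\beta)$.

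Device 1 has at least $\min_u\nu_{1,u}$ usable gains in a symbol, whichever port it selects, so $q\ge p$. Each $h_u$ in \eqref{eq:fas} is a nonzero linear form in $(v_1,\dots,v_U)$. The set where all $|h_u|>\tau$ is thus open and nonempty, so it has positive probability, and $p>0$.

Finally, if $\beta<b$, then \eqref{eq:gamma} gives $N_0/(2\bar\gamma_2)<\psi$ for every channel realization. The accuracy rule is then used. It ignores $\beta$, so $q$ is constant on $[0,b)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}

(i) Put $A=\max\{1,2K\omega\}$, so that \eqref{eq:step} reads $\lambda<e^{-\tau}/(32\kappa MEA)$. Since $\sigma/b\le\kappa/2$ and $K\le A/2$, we have $c\le3\kappa A$, and so $c/p\le4\kappa Ae^\tau$. Thus $\lambda\le p/(8cE)$, and Theorem~\ref{thm:general} gives
\begin{align}
\Psi_T\le\frac{8D}{3\lambda e^{-\tau}ET}+32\lambda\kappa ME(\sigma^2+\delta^2)Ae^\tau. \label{eq:sharper}
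\end{align}
This implies \eqref{eq:printed}, because $Ae^\tau\le2\tilde c_3$.

(ii) The values in \eqref{eq:pb} are positive and do not depend on $\lambda$ or $T$. Theorem~\ref{thm:general} applies to $\lambda=T^{-1/2}$ once $T\ge(8cE/p)^2$, and both terms of \eqref{eq:general} are then constant multiples of $T^{-1/2}$. \hfill$\blacksquare$

\emph{Remark:} The intermediate result \cite[Theorem~1]{PS} allows smaller scalings $\gamma^{t,n}$. To recover it, leave the noise power unevaluated in \eqref{eq:second}. Then Theorem~\ref{thm:general} holds with $K=0$ and the extra term $\frac{\kappa N_0F}{p\lambda ET}\sum_{t,n}\bbE[(\gamma^{t,n})^{-2}]$. Under the mask condition in (i) and $\lambda<e^{-\tau}/(32\kappa ME)$, we get \eqref{eq:sharper} with $A=1$ plus this term. Each of the three terms is at most its counterpart in \cite[Theorem~1]{PS}.

\section{Proof of Proposition \ref{prop:counter}}

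If the sample $s$ is drawn at the model $\theta$, the LMU is $\lambda x$ with $x=s-\theta$. It is transmitted if both ports are usable and dropped if neither is. Suppose that exactly one port is usable, with gain $h$. Then $N_0/(2\bar\gamma_2)=\lambda|x|/|h|$, so the robustness rule is used exactly when $|h|<|x|$. That rule selects the unusable port, for which $S_{1,u}=0$. The transmission probability is therefore
\begin{align*}
Q(x)=e^{-2}+2(1-e^{-1})e^{-\max\{1,x^2\}}.
\end{align*}
Since the noise has mean zero,
\begin{align*}
\bbE[\theta^{t+1}-\theta^t\mid\theta^t]=\lambda\phi(\theta^t),\qquad \phi(\theta)=\frac13\sum_{s\in\{-2,-1,3\}}(s-\theta)Q(s-\theta).
\end{align*}
The continuous function $xQ(x)$ has derivative $Q(1)$ for $|x|<1$, and $e^{-2}+2(1-e^{-1})(1-2x^2)e^{-x^2}$ for $|x|>1$. Both lie in $[-1,1]$, because $-2e^{-3/2}\le(1-2x^2)e^{-x^2}\le0$ for $|x|>1$. Hence $\phi$ is $1$-Lipschitz. Moreover,
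\begin{align*}
\phi(0)=\tfrac23(1-e^{-1})(3e^{-9}-2e^{-4}-e^{-1})=-0.170\ldots<-\tfrac16.
\end{align*}
Thus $\phi(\theta)\le|\theta|-1/6$. Recalling that $\Psi_T=\frac1T\sum_{t\le T}\bbE(\theta^t)^2$ and using the Cauchy--Schwarz inequality at both ends, we obtain
\begin{align*}
-\sqrt{(T+1)\Psi_{T+1}}\le\bbE\theta^{T+1}=\lambda\sum_{t=1}^T\bbE\phi(\theta^t)\le\lambda T\Big(\sqrt{\Psi_T}-\frac16\Big).
\end{align*}
If $\limsup_T\Psi_T<1/36$, the right side would tend to $-\infty$ linearly in $T$, while the left side would be $\calO(\sqrt T)$ in absolute value. This is a contradiction. \hfill$\blacksquare$

\end{document}
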